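# Universal Stabilization with Bounded Retention in General Lipschitz Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter bounds the cost of bounded retention in the first-order model of Xie and Guo. The unknown plant is generalized Lipschitz with respect to an arbitrary known, locally bounded pseudometric on a normed space. Six state–response records suffice for any radius below 2/5 of the critical radius. With $k$ records the fraction is at least $1/2-O(\log k/k)$, uniformly over geometries and dimensions. It is at least $1-O(\log k/k)$ if the pseudometric comes from one scalar feature of the state. These controllers use a target map whose existence is proved nonconstructively. With two features, a loss can be unavoidable. We construct a scalar geometry in which every radius below 1 is stabilizable, but radius 3/4 defeats every deterministic controller that computes its input from boundedly many stored numbers by boundedly many arithmetic operations and comparisons. Finally, the critical radius always lies between one and four times an explicit small-gain radius, and the constant four is attained.

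Feedback copes with an unknown plant by learning from observations. No real controller can keep all of them. It must forget, and it may forget something that it needs later. How much capability is lost in this way?

Xie and Guo provide a setting in which this question has a quantitative meaning [1]. We take their model on an arbitrary real normed space $E$:
$$x_{t+1}=f(x_t)+u_t+w_{t+1},\qquad t=0,1,\ldots\tag{1}$$
The plant $f:E\to E$ is fixed and unknown. The disturbance has an unknown bound $W$. A controller is a deterministic causal law $u_t=h_t(x_0,\ldots,x_t)$. It *stabilizes* a class if the state and input are bounded for every plant in the class, every $x_0$ and every bounded disturbance. Each transition reveals a *record* $(x_t,z_t)$, where $z_t:=x_{t+1}-u_t$ is the *response*.

A *geometry* is a known pseudometric $\rho$ on $E$ such that $\rho(\cdot,0)$ is bounded on bounded sets. The ball $\mathcal C_\rho(L)$ consists of the plants that satisfy
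$$\|f(x)-f(y)\|\le L\rho(x,y)+c,\qquad x,y\in E,\tag{2}$$
for some unknown finite $c$. The *critical radius* $L^\star=L^\star(\rho)$ is the supremum of the radii $L$ for which some controller stabilizes $\mathcal C_\rho(L)$. These plants are bounded on bounded sets. By (1), a bounded state then implies a bounded input, so we only prove state bounds.

Geometries express many kinds of prior knowledge. If the plant depends on the state through known features $\pi(x)$, take $\rho(x,y)=\|\pi(x)-\pi(y)\|$. A slope bound $|f'(x)|\le L\omega(x)$ corresponds to the single feature $\pi(x)=\int_0^x\omega$.

For $E=\mathbb R$ and $\rho(x,y)=|x-y|$, Xie and Guo prove that $L^\star=3/2+\sqrt2$. Their stabilizer cancels the response at the nearest past state and keeps every record. Sokolov keeps one record per visited cell of a fixed grid [2]. Yao shows that six records and five scalars cover the whole open ball [3]. That proof uses the order of the line and the value of $L^\star$. Liu characterizes the critical radius of Euclidean space by a game, with stabilizers that use the entire history [4].

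Yao closes by asking how far bounded retention extends beyond the standard geometry, and which stabilizable classes need growing memory. For the classes (2), we answer the first question up to a constant factor. We also give a class that needs growing memory. The difficulty is that in general neither $L^\star$ nor the form of an optimal stabilizer is known.

A single real number can encode a whole history. A lower bound must therefore limit how stored numbers are read. We say that a scalar controller has *budget* $(k_t,q_t)$, with $k_t\ge1$, if the following hold.

- Just before observing $x_t$, it holds at most $k_t$ past states and $k_t$ real numbers. They may be chosen by any rule from $x_0,\ldots,x_{t-1}$.
- It computes $u_t$ from the real numbers by at most $q_t$ operations $+,-,\times,\div$ and comparisons. The program and its constants may depend arbitrarily on $t$, $x_t$ and the retained states.

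It has *bounded retention* if $k_t$ and $q_t$ are bounded. The controller of [3] is an example. So are the scalar queue controllers defined below.

**Main Results.** The first result holds in every geometry and every dimension.

*Theorem 1. Let $k\ge1$ be an integer, $\lambda>1$ and $\varepsilon:=\lambda^{1-k}/(\lambda-1)$. In each of the following cases, some queue controller with $k$ records stabilizes $\mathcal C_\rho(L)$.*

*(a) The geometry is arbitrary, $L<L^\star/(1+\lambda)$, and*
$$\lambda^k>1+\frac{\lambda(\lambda+1)}{\lambda-1}.\tag{3}$$

*(b) The geometry is $\rho(x,y)=|\pi(x)-\pi(y)|$ with $\pi:E\to\mathbb R$, $\varepsilon\le1/2$, and $L<(1-\varepsilon)L^\star/\lambda$.*

The controller depends on $\rho$ and $L$, but not on $f$, $c$ or $W$. The choice $k=6$, $\lambda=3/2$ satisfies (3) and gives the fraction $2/5$. For large $k$, the choice $\lambda=1+2(\log k)/k$ gives the rates in the abstract. Thus bounded retention loses nothing in the critical radius when there is one feature. This fails for two features.

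*Theorem 2. There is a continuous piecewise linear map $\pi:\mathbb R\to\mathbb R^2$ such that the geometry $\rho(x,y)=\|\pi(x)-\pi(y)\|_1$ on $\mathbb R$ has these properties.*

*(a) One controller stabilizes $\mathcal C_\rho(L)$ for all $L<1$.*

*(b) No controller whose budget satisfies $k_t(q_t+\log t)=o(t)$ stabilizes $\mathcal C_\rho(3/4)$.*

In particular, a stabilizer with $q_t=O(\log t)$ must store at least of order $t/\log t$ items at infinitely many times $t$.

The last result locates $L^\star$. With $r/0:=\infty$, define the *small-gain radius*
$$L_0:=\limsup_{r\to\infty}\ \sup_{a\in E}\ \frac{r}{\sup_{\|x-a\|\le r}\rho(x,0)}.$$

*Theorem 3. In every geometry, $L_0\le L^\star\le4L_0$. For each $L<L_0$, a static feedback stabilizes $\mathcal C_\rho(L)$. The geometry $\rho(x,y)=\bigl||x|-|y|\bigr|$ on $\mathbb R$ has $L_0=1$ and $L^\star=4$.*

**Deleting Scheme.** A *queue controller* keeps a list of $k$ records and a resolution $R\ge1$. Let $P$ be the list of their states, oldest first. Write $\rho(x,P):=\min_{p\in P}\rho(x,p)$. We call $(P,R)$ the *position*. A fixed map assigns a *target* $\tau(P,R)\in E$ to each position.

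Start with $u_0=0$, $R=1$ and $k$ copies of the first record. At each time $t\ge1$, proceed as follows.

1. Select a listed record $(p,z)$ with $\rho(x_t,p)=\rho(x_t,P)$.
2. If $\rho(x_t,P)>\lambda R$, make an *update*. Replace $R$ by this distance, delete the oldest record, and append $x_t$. Its response is filled in when $x_{t+1}$ arrives.
3. Apply $u_t=-z+\tau(P,R)$, using the position after step 2.

Besides the list and $R$, only the last input is stored. The resolution can be recovered from $P$ and the last deleted state, so scalar queue controllers have bounded retention.

Nearest-neighbor cancellation comes from [1], and an adaptive resolution from [3]. Updating only after a large error, and deleting the oldest example, are familiar from online learning [5], [6]. What remains is to choose the target.

**Choice of Target.** Fix $\beta>0$. Given a position $(P,R)$ and a target $\tau$, a *move* is a point $y$ with
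$$\|y-\tau\|\le\beta R,\qquad \rho(y,P)>\lambda R.\tag{4}$$
The move leads to the position produced by an update at $y$. A *trap* is a nonempty set of positions such that, from each of them and for each target, some move leads back into the set. Unlike the game in [4], this game involves no responses.

*Lemma. If there is no trap, then some queue controller stabilizes $\mathcal C_\rho(L)$ for all $L<\beta/\lambda$.*

*Proof.* We use the standard ordinal ranks for open games (cf. [7]). By transfinite induction, give a position rank at most $\alpha$ if, for some target, all moves lead to positions of rank below $\alpha$. The positions without a rank would form a trap. Hence every position has a rank. Choose $\tau(P,R)$ so that every move lowers the rank.

Let $(P_t,R_t)$ be the position after step 2 at time $t$. The selected state satisfies $\rho(x_t,p)\le\lambda R_t$, whether or not an update occurs. By (1) and (2),
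$$\|x_{t+1}-\tau(P_t,R_t)\|\le L\lambda R_t+c+2W.\tag{5}$$
Suppose that there are infinitely many updates. Then $R_t\to\infty$, so the right side of (5) is eventually at most $\beta R_t$. From then on, each update is a move and lowers the rank. This is impossible. The position is therefore eventually constant, and (5) bounds the state. ∎

**Universal Stabilization with $k$ Records.** We now prove Theorem 1. Put $\mu:=\lambda/(1+\lambda)$. Choose $0<L'<L^\star$ and $\beta>\lambda L$, with $\beta=\mu L'$ in case (a) and $\beta<(1-\varepsilon)L'$ in case (b). Let $h$ stabilize $\mathcal C_\rho(L')$. By the lemma, it suffices to exclude a trap. We show that a trap would defeat $h$.

Take a position $(P_0,R_0)$ in a trap. Write $P_0=(y_{1-k},\ldots,y_0)$, and let $\Delta$ be its $\rho$-diameter. Consider any sequence of moves $y_1,y_2,\ldots$ from it. The resolutions satisfy
$$R_n=\min_{1\le i\le k}\rho(y_n,y_{n-i})>\lambda R_{n-1}.$$
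In particular, $R_n\ge\lambda^n$.

We first show that deleted states cannot help much. Each $y_i$ with $i\ge1$ is within $R_i$ of an earlier point. For $n\ge k$, the diameter of $\{y_m:m\le n-k\}$ is thus at most
$$\Delta+R_1+\cdots+R_{n-k}\le\Delta+\varepsilon R_n.$$
This set contains $y_{n-k}$, whose distance from $y_n$ is at least $R_n$. Consequently,
$$\rho(y_n,y_m)\ge(1-\varepsilon)R_n-\Delta,\qquad m<n,\quad n\ge k.\tag{6}$$

Fix a large $n_0$, depending only on $\Delta$ and the parameters. For $n<n_0$, name the target $0$. For $n\ge n_0$, name the target
$$\tau_n:=h_{n-n_0}(y_{n_0},\ldots,y_n)+b_n,$$
where $b_n$ is specified below. Each time, let $y_{n+1}$ be a move that stays in the trap. By (4), $e_n:=y_{n+1}-\tau_n$ satisfies $\|e_n\|\le\beta R_n$. We will find $f\in\mathcal C_\rho(L')$ with
$$f(y_n)=b_n+e_n,\qquad n\ge n_0.\tag{7}$$
Then $(y_n)_{n\ge n_0}$ is an undisturbed trajectory under $h$. In both cases $\varepsilon<1$, so (6) gives $\rho(y_n,y_0)\to\infty$. The trajectory is therefore unbounded, which is the required contradiction.

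*Case (a).* Set $b_n=0$. We claim that
$$\rho(y_n,y_m)\ge\mu(R_n+R_m),\qquad n>m\ge n_0.\tag{8}$$
If $n-m\le k$, the left side is at least $R_n$, and the right side is at most $\mu(1+1/\lambda)R_n=R_n$. If $n-m>k$, the right side is at most $\mu(1+\lambda^{-k-1})R_n$. Condition (3) is equivalent to $\mu(1+\lambda^{-k-1})<1-\varepsilon$. Hence (6) gives (8) when $n_0$ is large.

With $[s]^+:=\max\{s,0\}$, define
$$\phi_n(x):=[\mu R_n-\rho(x,y_n)]^+,\qquad f(x):=\sum_{n\ge n_0}\phi_n(x)\frac{e_n}{\mu R_n}.$$
By (8), at most one term is nonzero at each point. This gives (7). Each $\phi_n$ is 1-Lipschitz for $\rho$, and each vector $e_n/(\mu R_n)$ has norm at most $L'$. If $\phi_n(x)>0$ and $\phi_m(y)>0$ with $n\ne m$, then
$$\phi_n(x)+\phi_m(y)\le\rho(y_n,y_m)-\rho(x,y_n)-\rho(y,y_m)\le\rho(x,y).$$
Thus $\|f(x)-f(y)\|\le L'\rho(x,y)$ for all $x,y$.

*Case (b).* Let $I_n$ be the convex hull of $\{\pi(y_m):m\le n\}$. By induction, the gaps between adjacent points of this set have length at most $\max\{\Delta,R_n\}$. Since $\varepsilon\le1/2$ and $R_n>\lambda R_{n-1}$, the bound (6) exceeds $\frac12\max\{\Delta,R_{n-1}\}$ for large $n$. Hence
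$$\operatorname{dist}(\pi(y_n),I_{n-1})\ge(1-\varepsilon)R_n-\Delta>0\tag{9}$$
for large $n$. Choose $n_0$ so that this distance is at least $\beta R_n/L'$ for all $n\ge n_0$.

We build a function $F$ outward, as in the impossibility proof of [1]. Set $F=0$ on $I_{n_0-1}$. Let $b_n$ be the value of $F$ at the endpoint of $I_{n-1}$ nearer to $\pi(y_n)$. Once $e_n$ is known, extend $F$ affinely to $I_n$ with $F(\pi(y_n))=b_n+e_n$. All slopes have norm at most $L'$. Make $F$ constant on any remaining half-line. Then $f=F\circ\pi$ lies in $\mathcal C_\rho(L')$ and satisfies (7). ∎

**Comparison with Static Feedback.** We prove Theorem 3. Let $L<L'<L_0$. There are closed balls with centers $a_j$ and radii $r_j\uparrow\infty$ on which $L'\rho(x,0)\le r_j$. Let $j(x)$ be the least $j$ with $L'\rho(x,0)\le r_j$, and apply $u_t=a_{j(x_t)}$. For $j=j(x_t)$,
$$\|x_{t+1}-a_j\|\le(L/L')r_j+c+\|f(0)\|+W.$$
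If $j$ is large, the right side is at most $r_j$, so $j(x_{t+1})\le j(x_t)$. For the finitely many other $j$, the next state lies in a fixed bounded set. Hence $j(x_t)$ is bounded, and so is the state.

Now let $L>4L_0$, and fix any controller. For large $r$, every closed ball of radius $r$ contains a point with $\rho(x,0)\ge4r/L$. Write $s_t:=\rho(x_t,0)$ and $s_{-1}:=0$. Set $F(0)=0$, and choose $x_0$ with $s_0$ large.

Suppose that $s_t\ge2s_{t-1}$. Choose $x_{t+1}$ within $Ls_t/2$ of $u_t+F(s_{t-1})$ so that $s_{t+1}\ge2s_t$. Set $F(s_t):=x_{t+1}-u_t$. Since $s_t/2\le s_t-s_{t-1}$, the affine interpolation of $F$ is $L$-Lipschitz. The plant $F(\rho(\cdot,0))$ lies in $\mathcal C_\rho(L)$ and has an unbounded trajectory. Thus $L^\star\le4L_0$.

Finally, take $\pi(x)=|x|$. Clearly $L_0=1$. Fix $0<\beta<4$ and $\lambda>1$, and choose $k$ with $\varepsilon\le1/2$. Suppose that a trap exists. Always name the target $0$, and choose moves that stay in the trap. Then $|y_{n+1}|\le\beta R_n$. By (9), $|y_n|$ eventually lies above $I_{n-1}$, so $R_n=|y_n|-|y_{n-1}|$. The ratios $g_n:=|y_n|/|y_{n-1}|>1$ then satisfy
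$$g_{n+1}\le\beta(1-1/g_n)\le(\beta/4)g_n.$$
This recursion, familiar from doubling strategies [8], is impossible. The lemma gives $L^\star\ge\beta/\lambda$, and therefore $L^\star=4$. ∎

**A Geometry with Two Features.** We turn to Theorem 2. From now on $\|\cdot\|$ is the $\ell_1$ norm on $\mathbb R^2$, and we call $\pi(x)$ the *label* of $x$.

The geometry offers a sequence of intervals, called rooms. A controller that passes through them in order reaches the edge of a room only after an extreme response. That response makes the edge predictable. A controller that returns to an old room can be sent to its edge without this information. It must therefore keep moving, and the last room asks for the responses seen on the way.

Put $N_1:=10^4$ and $N_{j+1}:=N_j^3$. We describe *stage* $j$, writing $N=N_j$. Its special labels are
$$v_i:=(iN,0)\quad(0\le i\le N+1),\qquad v_i':=\bigl((i-\tfrac12)N,\ 0.87N\bigr)\quad(0<i<N).$$
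Thus $v_i'$ is at distance $1.37N$ from both $v_{i-1}$ and $v_i$.

For $0\le i\le N$, *room* $i$ is the closed interval with center $a_i:=10(i+1)N$. Its radius is $N/2$ for $i=0$ and $N$ otherwise. Its *hall* is its open 1-neighborhood. The halls of the stage lie in $[9N,11N^2]$, and all halls of all stages are disjoint. Define $\pi$ as follows.

- In room $0$, the label is $v_1$.
- In room $i$ with $0<i<N$, the label of $a_i+y$ is $v_{i+1}$ for $|y|\le0.74N$, and $v_i'$ for $|y|\ge0.74N+1$. In between, it runs along the broken line from $v_{i+1}$ through $(v_{i-1}+v_i)/2$ to $v_i'$.
- In room $N$, the label of $a_N+y$ is $2\operatorname{dist}(y,\mathbb Z)\,v_{N+1}$.
- Outside all halls, $\pi(x)=(-64|x|,0)$.

On the remaining unit intervals, interpolate linearly.

**Stabilization with Growing Memory.** We prove Theorem 2(a). Let $f\in\mathcal C_\rho(L)$ with $L<1$. Treat $(0,0)$ as an additional record. Its label is $v_0$. With $D:=c+2\max\{W,|f(0)|\}$, any two records satisfy
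$$|z-z'|\le L\rho(x,x')+D.\tag{10}$$

The controller makes a series of attempts. An attempt uses a stage, later than all those tried before, for which the current label has norm at most $N/2$. It first aims at room $0$ by applying $u=a_0$.

Write $\zeta_i$ for the response first obtained at label $v_i$ during the attempt, with $\zeta_0:=0$. On reaching label $v_i$, aim at room $i$ by applying $u=a_i-\zeta_{i-1}$. The next state is $a_i+\zeta_i-\zeta_{i-1}$. If $i<N$ and $|\zeta_i-\zeta_{i-1}|\le0.74N$, its label is $v_{i+1}$, and this step is repeated.

Otherwise, aim at room $i$ from then on. If the label is within $N$ of some $v_m$ with $m\le i$, apply $u=a_i-\zeta_m$. This covers all of room $N$. In a room $i<N$, every other label is within $1.37N$ of both $v_{i-1}$ and $v_i$. There, apply $u=a_i-(\zeta_{i-1}+\zeta_i)/2$. Since $|\zeta_i-\zeta_{i-1}|>0.74N$, inequality (10) bounds the distance of the next state from $a_i$ by
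$$1.37LN+D-0.37N\le LN+D.$$

If the state ever misses the intended room, begin a new attempt. At every step, the distance from the intended center is at most $D$ plus $L$ times the radius of the room. No attempt can fail once $(1-L)N\ge2D$. Hence there is a last attempt, and the state is bounded. ∎

**Failure of Bounded Retention.** We prove Theorem 2(b). Fix a controller with the stated budget. We build an unbounded trajectory together with a $3/4$-Lipschitz function $F$ on the visited labels, starting from $F(0)=0$. By McShane's theorem, a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [9]. The plant will be $F\circ\pi$. All disturbances will satisfy $|w_t|\le2$.

At a new label $v$, the admissible values of $F(v)$ form the interval
$$\bigcap_p\ \bigl[F(p)-\tfrac34\|v-p\|,\ F(p)+\tfrac34\|v-p\|\bigr],\tag{11}$$
where $p$ ranges over the labels already assigned. Call its half-length the *slack*. A state is *reachable* if it equals $u_t$ plus an admissible value. At an old label, only the assigned value is admissible.

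We will visit only special labels and labels on the negative horizontal axis. The *depth* $A$ is the largest norm of a visited label on that half-axis. We use three facts.

(F1) If $p,p'$ are assigned and $\|v-p\|=\|v-p'\|+\|p'-p\|$, the constraint from $p'$ in (11) implies the constraint from $p$. Hence the negative axis does not affect special labels. Also, a new label $(-A',0)$ with $A'>A$ has slack $\frac34(A'-A)$.

(F2) Special labels of earlier stages have norm at most $N/1000$. Compare their constraints with the constraint from the origin. They move each endpoint of (11) inward by at most $0.002N$.

(F3) An interval of half-length $r$ that is not contained in one hall contains a point $x$ outside all halls with $|x|\ge r/2$. Indeed, one endpoint has modulus at least $r$. If it lies in a hall $(a,b)$, the interval contains $a$ or $b$, and $a\ge b/2\ge r/2$.

Let $j_0$ be a large index, fixed below. Let $J$ be the largest of $j_0$ and the stages visited so far. Call a time *free* if the current label is new and its slack $r$ satisfies
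$$r\ge A/4,\qquad r>N_J+1.$$
With $x_0=-N_{j_0}$, time $0$ is free. We use two kinds of steps.

*Outward step.* Suppose that a reachable point $x$ lies outside all halls and $|x|\ge\max\{A/16,N_J/4\}$. Go there. The depth becomes $64|x|\ge4A$. By (F1), the slack is at least $36|x|$. The new time is free.

*Entry step.* Suppose that a reachable point lies in a hall of a stage $j>J$, and that $A\le4(N+1)$ for $N=N_j$. If the room has index $i\ge1$, use the disturbance to obtain the label $v_{i+1}$ or $v_i'$. This label has norm at least $1.37N$. By (F1) and (F2), its slack is at least $1.0255N>N+1$, so the new time is free. If $i=0$, use the disturbance to enter the room, and begin the *walk* described below.

At a free time, one of these steps is available. If the reachable interval lies in a hall of stage $j$, then $r\le N_j+1$. This gives $j>J$ and $A\le4(N_j+1)$. Otherwise (F3) supplies an outward step.

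*The walk.* Throughout the walk, $N=N_J$ and $A\le4(N+1)$. Put $M:=N/400$ and $n_m:=400m-200$ for $1\le m\le M$. For a sign vector $\sigma\in\{-1,1\}^M$, define
$$G_\sigma(n):=\sigma_m\Bigl(2-\frac{|n-n_m|}{100}\Bigr)N,\qquad |n-n_m|\le200.$$
Consecutive values differ by $0.01N$. We choose $\sigma$ below.

At step $n$ of the walk, the label is $v_n$, and $F(v_i)=G_\sigma(i)$ for $i<n$. By (F1) and (F2), all values within $0.748N$ of $F(v_{n-1})$ are admissible. Let $I$ be the corresponding interval of reachable states.

If $I$ is not contained in one hall, (F3) supplies an outward step. If it lies in a hall of a later stage, take an entry step. The halls of earlier stages and the hall of room $0$ are too short to contain $I$. It remains to consider the hall of a room $i\ge1$ of the present stage. The center of $I$ is then within $0.252N+1$ of $a_i$.

- *Case $i<n$.* One endpoint of $I$ is at least $0.748N$ from $a_i$. Go there, and use the disturbance to obtain the label $v_i'$. By (F1), among $v_0,\ldots,v_n$ only $v_{i-1}$ and $v_i$ constrain it. Their values differ by $0.01N$. By (F2), the slack is at least $(1.0275-0.005-0.002)N>N+1$. The new time is free.
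- *Case $i>n$.* Go to the center of $I$, and use the disturbance to obtain the label $v_{i+1}$. Its distance from $v_n$ is at least $2N$. Its slack is at least $1.498N$, so the new time is free.
- *Case $i=n$.* Set $F(v_n)=G_\sigma(n)$. The undisturbed next state is within $0.262N+1$ of $a_n$. Let $\ell$ be its integer part. If $n<N$, use the disturbance to go to $\ell$. The label is $v_{n+1}$, and the walk continues.

Suppose that the last case occurs for every $n\le N$. At the final step, the disturbance can select any of the *test states*
$$\xi_m:=\ell+\frac{n_m}{2N+2},\qquad 1\le m\le M.$$
The label of $\xi_m$ is $v_{n_m}$, where $F$ equals $2\sigma_mN$. Let $U_m$ be the input that the controller would apply at $\xi_m$. Let $Z$ be the union of $[-N,N]$ and the halls of the present stage. It contains all halls of earlier stages. If $U_m+2\sigma_mN\notin Z$ for some $m$, we select $\xi_m$. An outward step or an entry step is then available.

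We claim that some $\sigma$ lets us leave the walk in one of these ways. Suppose not. Then every $\sigma$ leads to the test states, and $U_m+2\sigma_mN\in Z$ for all $m$. No two points of $Z$ are at distance $4N$. Therefore
$$\sigma_m=1\iff U_m+2N\in Z.\tag{12}$$
The controller must thus be able to reproduce all of $\sigma$. We count how many sign vectors it can reproduce.

Let $t_0$ be the time at which the walk begins. At most $\log_4(4N+4)$ outward steps precede it. Each earlier stage $j$ was visited at most $N_j+1$ times. Hence $t_0\le N$, and the test time $T=t_0+N$ lies in $[N,2N]$. Write $k=k_T$ and $q=q_T$.

The memory held just before time $T$ depends on $\sigma$, but not on $m$. Each retained state is either one of the fixed states $x_0,\ldots,x_{t_0}$ or an integer in $[0,11N^2]$. There are at most $(12N^2)^k$ lists of retained states and at most $2N$ values of $\ell$.

Fix the list and $\ell$. This fixes the $M$ programs that compute $U_1,\ldots,U_M$ from the $k$ stored real numbers. Each program has at most $3^q$ branches. On each branch, every computed quantity is a ratio of polynomials of degree at most $2^q$. The set $Z$ is a union of $N+2$ intervals. The $M$ tests in (12) are therefore decided by the signs of $2^{O(q)}N^2$ polynomials of degree at most $2^q$.

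We use Warren's theorem [10] in the form given in [11]. It implies that $S$ real polynomials of degree at most $d$ in $k$ variables realize at most $(8edS)^k$ sign vectors in $\{-,0,+\}^S$. Consequently,
$$2^M\le2N\,(12N^2)^k\bigl(2^{O(q)}N^2\bigr)^k.$$
This gives $T\le Ck_T(q_T+\log T)$ for an absolute constant $C$. Choose $j_0$ so that this inequality fails for every $T\ge N_{j_0}$. The claim follows.

Every free time and every walk is thus followed, after finitely many steps, by a free time or by a walk in a later stage. If infinitely many stages are entered, the state is unbounded. Otherwise all sufficiently late steps are outward steps, and each multiplies the depth by at least four. The state is again unbounded. ∎

**Conclusion.** In the model (1), bounded retention preserves at least half of the critical radius in every geometry. It preserves all of it when the geometry has one scalar feature. With two features it may preserve no more than three quarters, although a controller with growing memory succeeds. Over scalar geometries, the worst-case fraction therefore lies between $1/2$ and $3/4$. We have not determined its exact value.

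Two further questions remain. The record count in Theorem 1(b) grows as $L$ approaches $L^\star$, whereas the count in [3] does not. Does every geometry with one feature have a fixed budget for its whole open ball? Our target map also comes from an existence argument. For which geometries can it be computed efficiently?
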